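\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\im}{\operatorname{Im}}

\title{Sharp Sampling Thresholds for Training\\ Functional Multi-Layer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of a functional Multi-Layer Perceptron (MLP) on $n$
curves, each measured with noise at $m$ random points. Rossi and Conan-Guez
proved consistency when $m$ tends to infinity before $n$. We show that the two
limits can be taken jointly. We then determine how large $m$ must be for the
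optimal weights to be estimated at any given polynomial rate. For one hidden
layer of $\tanh$ neurons there is a sharp threshold, which depends on the tail
of the curve amplitude and which we compute with its constant. With
sub-Gaussian amplitudes, an explicit multiple of $(\log n)^2$ points per curve
is necessary and sufficient to do as well as with fully observed curves, while
the original estimator can require $\sqrt n$ points.
\end{abstract}

\section{Introduction}
In Functional Data Analysis (FDA, see \citet{RS97}), the units of a sample are
curves, such as growth profiles or spectra. What is recorded for each curve is
a finite list of noisy values. A basic question for any FDA method is how long
these lists have to be.

We consider this question for the functional Multi-Layer Perceptron (MLP) of
\citet{RC05}, whose first layer integrates the input curve against weight
functions. These authors replace each integral by an average over $m$
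measurements and minimize the resulting error on $n$ curves. Their main theorem
states that the minimizer $w_n^m$ approaches the set $W^*$ of optimal
parameters:
\begin{equation}\label{eq:old}
\lim_{n\to\infty}\lim_{m\to\infty}d(w_n^m,W^*)=0\quad\text{almost surely.}
\end{equation}
As they point out, the order of the limits is a restriction. The result gives
neither a sufficient value of $m$ nor a rate.

Related consistency results cover nonlinear parametric models
(\citet{RC05b}), projection based MLP (\citet{RC06}) and, without a rate,
neural operators on dense grids (\citet{HHM26}). Index models with a
nonparametric link are studied in \citet{CHM11}. For the functional linear
model, \citet{YY26} obtain the minimax rate for every sampling frequency. We
know of no such description for functional MLP in the literature.

In this paper, we first replace \eqref{eq:old} by an almost sure joint limit,
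with no relation between $n$ and $m$. Our main result is quantitative. Suppose
that the uniform norm of a curve exceeds $R(x)$ with probability $O(e^{-x})$,
where $R$ is unbounded and regularly varying with index $\gamma\geq0$. For a
one hidden layer $\tanh$ network and $0<\beta\leq1/2$, the critical number of
points per curve for accuracy $n^{-\beta}$ is
\begin{equation}\label{eq:main}
m^*=\frac{4\varphi^2}{\pi^2}\,\kappa(\gamma,\beta)\,R(\log n)^2\log n,
\qquad
\kappa(\gamma,\beta)=\max_{0\leq s\leq\beta}\frac{s^{2\gamma}(\beta-s)^2}{1-s}.
\end{equation}
Here $\varphi$ is the largest $L^2$ norm of an optimal weight function, and
$0^0=1$. With $(1+\epsilon)m^*$ points, a corrected training criterion gives an
estimator within $o_P(n^{-\beta})$ of the one based on complete, noiseless
curves. It uses no knowledge of $R$ or of the noise law, which only needs a
finite variance. With $(1-\epsilon)m^*$ points, every estimator misses the rate
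$n^{-\beta}$ by a power of $n$, in a local minimax sense. The positive result
holds for networks of any depth, with another constant.

Section \ref{sec:model} recalls the model and section \ref{sec:joint} gives
the joint limit. Section \ref{sec:threshold} defines the corrected criterion
and states both sides of the threshold. Section \ref{sec:alt} relates the
construction to other methods and credits the tools that we borrow. All proofs
are gathered in section \ref{sec:proofs}.

\section{Functional MLP on sampled functions}\label{sec:model}
\subsection{Functional data}
Let $Z$ be a compact subset of a Euclidean space, $\mu$ a Borel probability
measure on $Z$, and $\|\cdot\|$ the uniform norm on $C(Z,\R)$. The data satisfy
hypothesis $H_a$:
\begin{enumerate}
\item the pairs $(G^i,T^i)$ have a common law on $C(Z,\R)\times\R^o$;
\item the observation points $X^i_j$ have law $\mu$;
\item the errors $\Err^i_j$ have a common law, which is integrable and centered;
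\item all these pairs, points and errors are independent.
\end{enumerate}
For $i\leq n$ we observe the target $T^i$ and the $m^i\geq1$ pairs
$(X^i_j,Y^i_j)$, where $Y^i_j=G^i(X^i_j)+\Err^i_j$. We write $m=\min_im^i$.

This is the sampling scheme of \citet{RC05}, with two points made explicit.
The error law is the same for all curves, since a joint limit needs some
uniformity in $i$. The curves are independent of the points and errors, which
is used only in section \ref{sec:threshold}.

\subsection{Parametric model}
A parameter is a vector $w=(w_0,\ldots,w_k)\in W=W_0\times\cdots\times
W_k\subset\R^p$. The $k$ weight functions form the vector
$F(w,x)=(F_l(w_l,x))_{1\leq l\leq k}$, and the network computes
\[
H(w,g)=U(w_0,\theta(w,g)),\qquad\theta(w,g)=\int F(w,x)g(x)\dd\mu(x).
\]
The function $U$ stands for the numerical layers. The basic example is
\begin{equation}\label{eq:tanh}
H(w,g)=\sum_{l=1}^ka_l\tanh\Bigl(b_l+\int F_l(w_l,x)g(x)\dd\mu(x)\Bigr),
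\qquad w_0=(a_l,b_l)_{l\leq k}.
\end{equation}
Given a loss $c\geq0$, put $\ell(t,w_0,y)=c(t,U(w_0,y))$. We assume
(hypothesis $H_b$):
\begin{enumerate}
\item $W$ is compact;
\item $F$ is continuous in $w$, measurable in $x$, and dominated by a
$\mu$-integrable function of $x$;
\item $U$ and $c$ are continuous;
\item $c(t,H(w,g))\leq c_{\max}(t)$ for all $t,w,g$, with
$E\,c_{\max}(T^1)<\infty$.
\end{enumerate}
These conditions follow from those of \citet{RC05}, who also ask $U$ to be
bounded and uniformly continuous.

\subsection{Theoretical and empirical errors}
The set $W^*$ consists of the minimizers of
$\lambda(w)=E\,c(T^1,H(w,G^1))$. With $V^i_j(w)=F(w,X^i_j)Y^i_j$, define
\[
\widehat\lambda_n(w)=\frac1n\sum_{i=1}^n\ell\bigl(T^i,w_0,\theta(w,G^i)\bigr),
\qquad
\lambda_n^m(w)=\frac1n\sum_{i=1}^n
\ell\Bigl(T^i,w_0,\frac1{m^i}\sum_{j=1}^{m^i}V^i_j(w)\Bigr).
\]
Let $\widehat w_n$ and $w_n^m$ be minimizers of these two functions. The first
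requires the complete curves and serves as a benchmark.

\section{Joint consistency}\label{sec:joint}
\subsection{Removing the sequential limit}
\begin{thm}\label{thm:joint}
Under $H_a$ and $H_b$, the following holds almost surely. For every
$\epsilon>0$ there are $n_1$, $m_1$ and $\delta>0$ such that
\[
\sup_W|\lambda_n^m-\lambda|\leq\epsilon\quad\text{and}\quad
d(w_n^m,W^*)\leq\epsilon
\]
for all $n\geq n_1$ and all $(m^1,\ldots,m^n)$ with at most $\delta n$ entries
below $m_1$. In particular,
\[
\lim_{\min(n,m)\to\infty}d(w_n^m,W^*)=0.
\]
\end{thm}

\subsection{Discussion}\label{sec:bias}
Although $m$ may grow arbitrarily slowly, $w_n^m$ pays for a small $m$ with a
bias. Take $H(w,g)=w\tanh\int g\dd\mu$, $W=[0,2]$, the squared loss,
$G^i\equiv1$, $T^i=t=\tanh1$, and random signs as errors. Then $\widehat
w_n=1$ is optimal. If $\bar Y^i$ is the mean of $m$ values of curve $i$, a
second order expansion gives
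\[
w_n^m=\frac{t\sum_i\tanh\bar Y^i}{\sum_i\tanh^2\bar Y^i}
=1+\frac{(1-t^2)(2t^2-1)+o(1)}{t^2m}+O_P\bigl((nm)^{-1/2}\bigr),
\]
where the first equality holds with probability tending to one. As
$2t^2\neq1$, accuracy $n^{-\beta}$ requires $m$ of order at least $n^\beta$.
Reaching \eqref{eq:main} therefore calls for another criterion.

\section{The sampling threshold}\label{sec:threshold}
In this section $m$ depends on $n$, limits are taken as $n\to\infty$, and
$L=\log n$.

\subsection{Regularity framework}
We strengthen the assumptions as follows (hypothesis $H_c$):
\begin{enumerate}
\item $W$ is convex and has a complex neighborhood $\mathcal W=\mathcal
W_0\times\cdots\times\mathcal W_k$ such that $F$ extends to a bounded function
on $\mathcal W\times Z$, holomorphic in $w$, measurable in $x$, and real for
real $w$;
\item for some $\rho>0$, $\ell(t,\cdot,\cdot)$ extends holomorphically to a
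neighborhood of $\mathcal W_0\times\{y\in\mathbb C^k:|\im y|_\infty\leq\rho\}$,
and is bounded on this set by $M(t)\geq1$, where
$E\exp(M(T^1)^{a_0})<\infty$ for some $a_0>0$;
\item the errors have a finite variance $\sigma^2$;
\item $P(\|G^1\|>R(x))\leq Ke^{-x}$ for all $x\geq0$, where $R\geq0$ is
nondecreasing and unbounded, and for some $\gamma\geq0$ we have
$R(sx)/R(x)\to s^\gamma$ as $x\to\infty$, for every $s>0$.
\end{enumerate}
These conditions cover the usual choices:
\begin{itemize}
\item Condition 1 holds for expansions on bounded functions such as B-splines,
and for weight functions computed by a numerical $\tanh$ MLP.
\item Take the squared loss and bounded or sub-exponential targets. For the
network \eqref{eq:tanh}, condition 2 holds with every $\rho<\pi/2$. For deeper
$\tanh$ networks it holds with some $\rho>0$, by induction on the layers:
on $|\im z|\leq1$, $\tanh$ is bounded and $|\im\tanh z|\leq C|\im z|$.
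\item Condition 4 asks for no smoothness of the curves. It allows every tail of
the form $\exp(-r^{1/\gamma})$.
\end{itemize}
Rates for the parameters themselves need identifiability, as in
\citet{White89} (hypothesis $H_d$): there are $w^*$ and $c_0>0$ such that $W$
contains the ball of center $w^*$ and radius $c_0$, and
\[
\lambda(w)-\lambda(w^*)\geq c_0|w-w^*|^2\qquad(w\in W).
\]
Thus the minimizer is unique and interior, with a nonsingular Hessian. In
particular $W$ is chosen to break the symmetries of the network. The network
may be misspecified. Finally, let
\[
\varphi(w)=\max_{1\leq l\leq k}\|F_l(w_l,\cdot)\|_{L^2(\mu)}.
\]

\subsection{A corrected empirical error}
We write the loss as a superposition of waves $e^{\ii\xi\cdot\theta}$ and
estimate each wave almost without bias. High frequencies are costly in
variance, especially on curves of large amplitude. Such curves are rare, so we
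can accept more bias on them. The frequency cutoff of a curve will therefore
depend on the rank of its amplitude in the sample.

Fix $\beta\in(0,1/2]$. By discarding points, we assume that all curves have
exactly $m$ points and that $\log m\leq L^{1/3}$. This does not affect the
conditions on $m$ below. Put
\[
u=\sqrt{m/L},\qquad m_0=\lceil Lu\rceil,\qquad N=m-m_0,\qquad
D=\lfloor Lu^{3/2}\rfloor.
\]
We shall have $u\to\infty$, so that $m_0+D=o(m)$.

\subsubsection{Cutoffs}
Let $S_i$ be the $\lceil L\rceil$-th largest of $|Y^i_1|,\ldots,|Y^i_{m_0}|$.
Let $r_i\in\{1,\ldots,n\}$ be the rank of $S_i$ in decreasing order, with ties
broken by index. Set
\[
s_i=1-\frac{\log r_i}{L}\in[0,1],\qquad
\Omega_i=\frac{(\beta-s_i)_+L+\sqrt L}{\rho}.
\]

\subsubsection{Waves}
For $z\in\mathbb C^N$, let $\Pi_h(z)$ be the average of $z_{j_1}\cdots z_{j_h}$
over all $h$-tuples of distinct indices, with $\Pi_0=1$. Define
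\[
\Exp_D(z)=\sum_{h=0}^D\frac{\Pi_h(z)}{h!}.
\]
To make the loss integrable in $y$, we use the window
$\chi(y)=\prod_{l=1}^k(2\pi)^{-1/2}\int_{-m}^me^{-(y_l-x)^2/2}\dd x$, and we put
\[
\psi(t,w_0,\xi)=(2\pi)^{-k}\int_{\R^k}\ell(t,w_0,y)\chi(y)e^{-\ii\xi\cdot y}\dd y.
\]

\subsubsection{Criterion and estimator}
The corrected error is
\begin{equation}\label{eq:corrected}
\widetilde\lambda_n(w)=\frac1n\sum_{i=1}^n\int_{|\xi|_1\leq\Omega_i}
\psi(T^i,w_0,\xi)\,
\Exp_D\Bigl(\bigl(\ii\xi\cdot V^i_j(w)\bigr)_{m_0<j\leq m}\Bigr)\dd\xi .
\end{equation}
It is real on $W$, because changing $\xi$ to $-\xi$ conjugates the integrand.
The estimator $\widetilde w_n$ minimizes $\widetilde\lambda_n$ over the points
of $W$ within distance $1/\log m$ of $w_n^m$. The construction depends only on
the data, the network, the loss, $\rho$ and $\beta$.

\subsection{A sufficient number of points}
\begin{thm}\label{thm:upper}
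Assume $H_a$, $H_b$ and $H_c$. Let $W'\subset W$ be compact and let
$\varphi=\max_{W'}\varphi(w)$. If
\begin{equation}\label{eq:suff}
\liminf_{n\to\infty}\frac{m}{LR(L)^2}>\kappa(\gamma,\beta)\frac{\varphi^2}{\rho^2},
\end{equation}
then
\[
\sup_{W'}\Bigl(|\widetilde\lambda_n-\widehat\lambda_n|
+|\nabla\widetilde\lambda_n-\nabla\widehat\lambda_n|\Bigr)=o_P(n^{-\beta}).
\]
\end{thm}

\begin{cor}\label{cor:upper}
Assume $H_a$ to $H_d$, and \eqref{eq:suff} with $\varphi=\varphi(w^*)$. Then
\[
\widetilde w_n-\widehat w_n=o_P(n^{-\beta})\quad\text{and}\quad
\widetilde w_n-w^*=O_P(n^{-\beta}).
\]
\end{cor}

Both statements remain true when the law of $(G^1,T^1)$ varies with $n$,
provided that the constants and moment bounds in $H_c$ and $H_d$ are fixed and
that $w^*$ converges. In the corollary, $\varphi$ is then evaluated at the
limit. For a fixed law and $\beta=1/2$, the corollary shows that
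$\sqrt n(\widetilde w_n-w^*)$ has the same limit law as
$\sqrt n(\widehat w_n-w^*)$.

\subsection{A necessary number of points}
\begin{thm}\label{thm:lower}
Consider the network \eqref{eq:tanh} with the squared loss, and assume that
$\mu$ has no atoms. Fix any law $P$ of $(G^1,T^1)$ and any error law, possibly
degenerate at $0$, for which $H_a$ to $H_d$ hold. Let $0<\beta\leq1/2$ and
suppose that each curve has $m$ points, where
\[
\limsup_{n\to\infty}\frac{m}{LR(L)^2}
<\kappa(\gamma,\beta)\frac{\varphi(w^*)^2}{(\pi/2)^2}.
\]
Then there are $\delta>0$ and laws $P^0_n$, $P^1_n$ of $(G^1,T^1)$, converging
to $P$ in total variation, with the following properties.
\begin{enumerate}
\item For large $n$ they satisfy $H_c$ and $H_d$, with the same $R$ and with
constants $K+1$ and $c_0/2$. Their optimal parameters $w^{*0}_n$ and
$w^{*1}_n$ tend to $w^*$.
\item Every estimator $\check w_n$ based on the sampled data satisfies
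\[
\liminf_{n\to\infty}\ \max_{\iota\in\{0,1\}}
P^\iota_n\bigl(|\check w_n-w_n^{*\iota}|\geq n^{-\beta+\delta}\bigr)\geq\frac12.
\]
\end{enumerate}
\end{thm}

\subsection{Discussion}
For the network \eqref{eq:tanh}, $\rho$ can be taken arbitrarily close to
$\pi/2$. Moreover, corollary \ref{cor:upper} covers the sequences of laws that
appear in theorem \ref{thm:lower}. The two results therefore meet at
\eqref{eq:main}. Equivalently, if $m\sim x\,(2\varphi(w^*)/\pi)^2LR(L)^2$ with
$x>0$, the supremum of the attainable rate exponents in $(0,1/2]$ is
\[
\min\Bigl\{\frac12,\ \inf_{0<s<1/2}\Bigl(s+s^{-\gamma}\sqrt{x(1-s)}\Bigr)\Bigr\}.
\]
The variable $s$ locates the difficulty: it comes from a fraction $n^{-s}$ of
the curves, whose amplitude is $R(sL)$. Since $R$ is unbounded, $O(\log n)$
points per curve give no polynomial rate over any of these classes.

Consider sub-Gaussian amplitudes, $R(x)=C+\sigma_G\sqrt{2x}$. By Borell's
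inequality, this class contains, for a suitable $C$, any given continuous
Gaussian process with maximal variance $\sigma_G^2$. The maximum that defines
$\kappa(1/2,1/2)$ is reached at $s=(3-\sqrt5)/4$ and equals $(5\sqrt5-11)/8$.
The threshold for the rate $n^{-1/2}$ is thus
\[
m^*\sim\frac{5\sqrt5-11}{\pi^2}\,\sigma_G^2\,\varphi(w^*)^2(\log n)^2 .
\]

The lower bound concerns the whole tail class. Its proof uses continuous but
very irregular curves, which the framework of \citet{RC05} allows. If the
curves are known to be smooth, or exactly Gaussian, fewer points may suffice.

\section{Alternative methods}\label{sec:alt}
\subsection{Corrected criteria}
When a covariate is observed with an error of known law, the criterion can be
corrected by unbiased estimation (\citet{Stef89}) or by Fourier deconvolution
(\citet{BT08}). Equation \eqref{eq:corrected} follows the second idea. Here,
however, the error on $\theta(w,G^i)$ has an unknown law, which changes with
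the curve and with $w$.

Products of distinct observations avoid the need for this law. \citet{YY26}
use products of two values in the linear model. Estimating a nonlinear quantity
through unbiased estimates of an approximation to it is the method of
\citet{LNS99}. Taylor expansions with such products are developed by
\citet{KL23} and \citet{CK26} for a functional of a single mean, and
\citet{BJNW26} construct higher order corrections for nuisance parameters in
moment models. The new ingredient of our upper bound is the rank dependent
cutoff, which distributes the bias among the curves and yields the optimal
constant without knowledge of their tail.

\subsection{Populations of parameters}
Curves with two values lead to binomial mixtures. Polynomial approximation and
moment matching give the optimal rates for learning the mixing law
(\citet{TKV17}, \citet{VKVK19}), and \citet{LK26} treat smooth mixing
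densities. The resolution $1/\sqrt{m\log n}$ behind our lower bound appears in
\citet{VKVK19}. To obtain an exact constant for arbitrary weight functions, we
use the spectrum of the beta-binomial chain (\citet{DKS08}) and a comparison
with erasure channels (\citet{PW17}). Both are reproved below in the form
that we need.

\section{Conclusion}
Training a functional MLP is consistent however the numbers of curves and of
points tend to infinity. After a correction of the criterion, a power of
$\log n$ points per curve is enough to match the estimator based on complete
curves. For one hidden layer of $\tanh$ neurons, we have found the exact
asymptotic number of points required for each polynomial rate.

We have not determined the best constant for deeper networks, nor treated
amplitudes with polynomial tails. The results are asymptotic, and the numerical
behavior of \eqref{eq:corrected}, which involves a $k$-dimensional integral,
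remains to be studied.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of theorem \ref{thm:joint}]
We use the uniform strong law of \citet{Andrews87}, in the form derived by
\citet{RC05}: averages of i.i.d.\ random continuous functions on a compact
metric space, with an integrable envelope, converge uniformly to their mean,
almost surely. In particular $\sup_W|\widehat\lambda_n-\lambda|\to0$. We first
extend the domination to $\lambda_n^m$, and then compare $\lambda_n^m$ with
$\widehat\lambda_n$.

\medskip\noindent\textbf{part 1}

The range $E_w$ of $g\mapsto\theta(w,g)$ is a subspace of $\R^k$. A vector $a$
is orthogonal to it if and only if $a\cdot F(w,x)=0$ for $\mu$-almost every
$x$. Almost surely, all the $F(\cdot,X^i_j)$ lie in the support of their common
law on the separable space $C(W,\R^k)$. For every $w$ and every $a\perp E_w$,
this support is contained in $\{h:a\cdot h(w)=0\}$, which is closed and has
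full measure. So almost surely $V^i_j(w)\in E_w$ for all $i$, $j$ and $w$. By
$H_b$ (4), the $i$-th term of $\lambda_n^m$ then lies in $[0,c_{\max}(T^i)]$.

\medskip\noindent\textbf{part 2}

Fix a rational $\epsilon>0$. Choose $A>0$ with
$E[c_{\max}(T^1)1_{\{c_{\max}(T^1)>A\}}]<\epsilon$, and let $\delta=\epsilon/A$.
Choose a compact set $\mathcal K\subset C(Z,\R)\times\R^o$ of probability
greater than $1-\delta$. The map $\theta$ is bounded for $(g,t)\in\mathcal K$.
Hence there is $\eta>0$ such that
\[
|\ell(t,w_0,y)-\ell(t,w_0,\theta(w,g))|\leq\epsilon
\quad\text{if }w\in W,\ (g,t)\in\mathcal K,\ |y-\theta(w,g)|\leq\eta.
\]
The uniform strong law on $W\times\mathcal K$ shows that
\[
\Delta^i(m_1)=\sup_{m'\geq m_1}\ \sup_{W\times\mathcal K}
\Bigl|\frac1{m'}\sum_{j=1}^{m'}F(w,X^i_j)\bigl(g(X^i_j)+\Err^i_j\bigr)-\theta(w,g)\Bigr|
\]
tends to $0$ almost surely as $m_1\to\infty$. These variables are i.i.d.\ in
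$i$. Fix $m_1$ such that $P(\Delta^1(m_1)>\eta)<\delta$.

Call $i$ bad if $(G^i,T^i)\notin\mathcal K$, or $\Delta^i(m_1)>\eta$, or
$m^i<m_1$. The first two conditions do not involve the $m^i$. By the strong
law, for $n$ large and for every $(m^i)$ allowed in the theorem, at most
$3\delta n$ indices are bad, and
\[
\sup_W|\lambda_n^m-\widehat\lambda_n|\leq\epsilon+3\delta A
+\frac1n\sum_{i=1}^nc_{\max}(T^i)1_{\{c_{\max}(T^i)>A\}}\leq5\epsilon .
\]
As $\epsilon$ is arbitrary, this proves the first claim. The second follows,
since $\lambda$ is continuous on the compact set $W$ and
$\lambda(w_n^m)-\min\lambda\leq2\sup_W|\lambda_n^m-\lambda|$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
There are four parts:
\begin{enumerate}
\item an orthogonal expansion of $\Exp_D$;
\item a bound on the variance attached to a curve, in terms of its rank;
\item bias and variance bounds for one curve;
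\item summation over the curves, uniformly in $w$.
\end{enumerate}
Throughout, $n$ is large, and $C$ denotes constants independent of $n$, $i$,
$w$ and $\xi$. The law of $(G^1,T^1)$ enters only through the bounds in $H_c$.
By \eqref{eq:suff}, $R(L)\leq Cu$, so $u\to\infty$ and $m/L\to\infty$. Regular
variation gives $R(x)^2\leq x^{2\gamma+1}$ for large $x$. Hence $\|G^1\|$ has
moments of all orders, and
\begin{equation}\label{eq:small}
R(L)^2/m\leq Cm^{-\gamma'},\qquad\gamma'=1/(2\gamma+2).
\end{equation}
Write $\kappa=\kappa(\gamma,\beta)$. Choose $\varphi'>\varphi$ and
$\delta\in(0,1/4)$ such that
\begin{equation}\label{eq:slack}
\kappa\Bigl(\frac{\varphi'R(L)}{\rho u}\Bigr)^2\leq1-4\delta .
\end{equation}
By Cauchy's estimates, $F$ is locally Lipschitz in $w$, uniformly in $x$. So
$W'$ has an open complex neighborhood $\mathcal N\subset\mathcal W$ on which
$\varphi(w)\leq\varphi'$.

\medskip\noindent\textbf{part 1}

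\begin{lem}\label{lem:exp}
Let $z_1,\ldots,z_N$ be i.i.d.\ complex variables with mean $\alpha$ and
$E|z_1-\alpha|^2\leq q(N-D)$, where $D<N$. The variables
$P_h=\Pi_h(z_1-\alpha,\ldots,z_N-\alpha)/h!$, $0\leq h\leq D$, are orthogonal.
They satisfy $E|P_h|^2\leq q^h/h!$ and
\[
\Bigl\|\Exp_D(z)-e^\alpha\sum_{h=0}^DP_h\Bigr\|_2\leq2^{-D}e^{2|\alpha|+2q}.
\]
\end{lem}
\begin{proof}
Products of the $z_j-\alpha$ over different sets of indices are orthogonal.
This gives the orthogonality of the $P_h$, and
\[
E|P_h|^2=\frac{(E|z_1-\alpha|^2)^h}{h!\,N(N-1)\cdots(N-h+1)}\leq\frac{q^h}{h!}.
\]
Expanding each factor as $\alpha+(z_j-\alpha)$ gives
$\Exp_D(z)=\sum_{h\leq D}P_h\sum_{j\leq D-h}\alpha^j/j!$. The inner sum differs
from $e^\alpha$ by at most $2^{h-D}e^{2|\alpha|}$. The squared norm in the
statement is therefore at most $4^{-D}e^{4|\alpha|}\sum_h(4q)^h/h!$.
\end{proof}

\noindent\textbf{part 2}

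Let $\mathcal G$ be generated by the pairs $(G^i,T^i)$ and by the first $m_0$
observations of each curve. The ranks are $\mathcal G$-measurable, and the
remaining points and errors are independent of $\mathcal G$. Put $M_i=M(T^i)$,
$B_i=1+\|G^i\|$ and
\[
v_i(w)^2=\max_l\int|F_l(w_l,x)|^2\bigl(G^i(x)^2+\sigma^2\bigr)\dd\mu(x)\leq CB_i^2 .
\]

\begin{lem}\label{lem:rank}
For every $\eta>0$, with probability tending to one, all $i\leq n$ and
$w\in\mathcal N$ satisfy
\[
M_i\leq(2L)^{1/a_0},\qquad\|G^i\|\leq2R(L),\qquad
v_i(w)\leq\varphi's_i^\gamma R(L)+\eta u .
\]
\end{lem}
\begin{proof}
We may assume $\eta<1$. The first bound follows from Markov's inequality and a
union bound.

Let $\|G\|_{(r)}$ be the $r$-th largest norm. Markov's inequality for the
number of exceedances gives
\[
P\bigl(\|G\|_{(r)}>R(\log(n/r)+\sqrt L)\bigr)\leq Ke^{-\sqrt L}.
\]
Apply this to the $O(L)$ powers of two up to $n$. With probability tending to
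one, for all $r=n^{1-s}\in\{1,\ldots,n\}$,
\begin{equation}\label{eq:order}
\|G\|_{(r)}\leq R(sL+2\sqrt L)\leq(s^\gamma+\eta)R(L).
\end{equation}
The last inequality holds uniformly in $s\in[0,1]$, by monotonicity of $R$ and
regular variation on a finite grid of values of $s$. Taking $r=1$ gives the
second bound.

If $S_i>\|G^i\|+\eta u$, then at least $\lceil L\rceil$ of the first $m_0$
errors exceed $\eta u$ in modulus. This has probability at most
\[
\binom{m_0}{\lceil L\rceil}\Bigl(\frac{\sigma^2}{\eta^2u^2}\Bigr)^{\lceil L\rceil}
\leq\Bigl(\frac{C}{\eta^2u}\Bigr)^{\lceil L\rceil}=o(1/n).
\]
Next, choose a quantile $t_i\geq0$ with
$\mu(|G^i|>t_i)\leq\eta\leq\mu(|G^i|\geq t_i)$. Given $G^i$, each $|Y^i_j|$ is
at least $t_i-\eta u$ with probability at least $\eta/2$. Since
$m_0/L\to\infty$, Hoeffding's inequality gives $P(S_i<t_i-\eta u)=o(1/n)$.

So, with probability tending to one, $t_i-\eta u\leq S_i\leq\|G^i\|+\eta u$ for
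all $i$. At least $r_i$ curves then have norm at least $S_i-\eta u$, whence
$t_i\leq\|G\|_{(r_i)}+2\eta u$. Split the integral that defines $v_i$ according
to whether $|G^i|\leq t_i$. With \eqref{eq:order}, we obtain
\[
v_i(w)\leq\varphi't_i+C\sqrt\eta\,\|G^i\|+C
\leq\varphi's_i^\gamma R(L)+C\sqrt\eta\,u,
\]
where $C$ does not depend on $\eta$. As $\eta$ is arbitrary, the lemma follows.
\end{proof}

From now on we work on the $\mathcal G$-measurable event of lemma
\ref{lem:rank}, for a small fixed $\eta$. On this event $L$, $M_i$ and $B_i$
are at most $m^C$. Define
\[
q_i(\xi)=\frac{|\xi|_1^2\,v_i(w)^2}{N-D},\qquad Q_i=n^{1-2\beta+(s_i-\delta)_+}.
\]
We claim that
\begin{equation}\label{eq:key}
q_i(\xi)\leq(2-\delta)\rho|\xi|_1+\log Q_i
\qquad(|\xi|_1\leq\Omega_i,\ w\in\mathcal N).
\end{equation}
This is where the value of $\kappa$ is used. Write $s=s_i$ and
$x=\rho|\xi|_1/L$. Since $N-D\sim Lu^2$, lemma \ref{lem:rank} and
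\eqref{eq:slack} give, for $\eta$ small enough,
\[
q_i(\xi)/L\leq ax^2,\qquad a=(1-4\delta)s^{2\gamma}/\kappa+\delta .
\]
The function $ax^2-(2-\delta)x$ is convex and vanishes at $0$. It is therefore
enough to bound it by $1-2\beta+(s-\delta)_+$ at the endpoint
$x=(\beta-s)_++L^{-1/2}$. If $s\geq\beta$, it is negative there. If $s<\beta$,
the definition of $\kappa$ bounds it by
\begin{multline*}
(1-4\delta)(1-s)+\frac\delta4-2(\beta-s)+\frac\delta2+CL^{-1/2}\\
\leq1-2\beta+s-\frac{5\delta}4+CL^{-1/2},
\end{multline*}
where we used $\beta-s\leq1/2\leq1-s$. This proves \eqref{eq:key}.

The ranks are a permutation of $1,\ldots,n$ and $n^{s_i}=n/r_i$. Thus
$n^{-1}\sum_in^{s_i}\leq1+L$, which gives
\begin{equation}\label{eq:sums}
\frac1n\sum_{i=1}^ne^{-\rho\Omega_i}\leq(1+L)e^{-\sqrt L}n^{-\beta},
\qquad\frac1n\sum_{i=1}^nQ_i\leq2n^{1-2\beta}.
\end{equation}

\medskip\noindent\textbf{part 3}

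The window $\chi$ is entire and has integral $(2m)^k$ on $\R^k$. For
$|\im y|_\infty\leq\rho$ we have $|\chi(y)|\leq C\chi(\operatorname{Re}y)$. If
also $|\operatorname{Re}y|_\infty\leq m/2$, then $|1-\chi(y)|\leq Ce^{-m^2/8}$.
Moving the $l$-th line of integration by $-\ii\rho\operatorname{sign}\xi_l$
gives
\begin{equation}\label{eq:psi}
|\psi(T^i,w_0,\xi)|\leq CM_im^ke^{-\rho|\xi|_1}.
\end{equation}
Fourier inversion for $\ell\chi$ therefore holds on $|\im y|_\infty<\rho$.

Let $O\supset W'$ be a finite union of open balls of $\R^p$, with closure in
$\mathcal N$. Write $\theta_i=\theta(w,G^i)$, which is real for real $w$. There
is $c_1>0$ such that every complex polydisc of radius $c_1/B_i$ centered in $O$
lies in $\mathcal N$, with
\[
|\im\theta_i|_\infty\leq\delta\rho/4\ \text{ on this polydisc,}\qquad
|\im\theta_i|_\infty\leq\rho/L\ \text{ on the one of radius }c_1/(LB_i).
\]
Let $w$ belong to the larger polydisc, and let $\|\cdot\|_2$ denote the $L^2$
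norm given $\mathcal G$. Lemma \ref{lem:exp} applies to
$z_j=\ii\xi\cdot V^i_{m_0+j}(w)$, with $\alpha=\ii\xi\cdot\theta_i$ and
$q=q_i(\xi)$.

Fix an integer $J\geq1$, to be chosen later. Split the $i$-th integral in
\eqref{eq:corrected} as $I^0_i+I^1_i+I^2_i+I^3_i$, by replacing $\Exp_D$
respectively with
\[
e^\alpha,\qquad e^\alpha\sum_{1\leq h\leq J}P_h,\qquad
e^\alpha\sum_{J<h\leq D}P_h,\qquad\Exp_D-e^\alpha\sum_{h\leq D}P_h .
\]
The four terms are holomorphic in $w$. Given $\mathcal G$, the first is
deterministic and the next two are centered. Below, only the constants written
$C_J$ depend on $J$.

\emph{The bias.} Restrict $w$ to the smaller polydisc. We have
$|\theta_i|_\infty\leq CR(L)\leq m/2$ and $\rho\Omega_i\leq L$. Fourier
inversion and \eqref{eq:psi} give
\begin{equation}\label{eq:I0}
|I^0_i-\ell(T^i,w_0,\theta_i)|
\leq CM_i\Bigl(e^{-m^2/8}+m^k\int_{|\xi|_1>\Omega_i}e^{-\rho(1-1/L)|\xi|_1}\dd\xi\Bigr)
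\leq m^Ce^{-\rho\Omega_i}.
\end{equation}

\emph{Low orders.} Expand each scalar product $\xi\cdot(V^i_j-\theta_i)$. The
term of order $h$ in $I^1_i$ becomes a sum, over $l_1,\ldots,l_h\leq k$, of the
coefficient
\[
\frac1{h!}\int_{|\xi|_1\leq\Omega_i}\psi(T^i,w_0,\xi)\,e^{\ii\xi\cdot\theta_i}
\prod_{b=1}^h(\ii\xi_{l_b})\dd\xi
\]
multiplied by the average of $\prod_b(V^i_{j_b}-\theta_i)_{l_b}$ over distinct
indices $j_b$. Taken over all of $\R^k$, the integral is a derivative of
$\ell\chi$ at $\theta_i$, and Cauchy's estimates bound it by $C_JM_i$. The part
over $|\xi|_1>\Omega_i$ is at most $C_JM_im^ke^{-\sqrt L/2}\leq C_JM_i$, since
$\log m\leq L^{1/3}$. The average has squared norm at most
$v_i^{2h}/\binom Nh$, by orthogonality across sets of indices. Hence
\begin{equation}\label{eq:I1}
\|I^1_i\|_2^2\leq C_JM_i^2B_i^{2J}/m .
\end{equation}

\emph{High orders.} We have $\sum_{h>J}q^h/h!\leq q^Je^q$. By \eqref{eq:small},
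$q_i(\xi)\leq C|\xi|_1^2m^{-\gamma'}$. We use this bound in $q^J$ and
\eqref{eq:key} in $e^q$. As $|e^\alpha|\leq e^{\delta\rho|\xi|_1/4}$,
Minkowski's inequality and \eqref{eq:psi} yield
\begin{equation}\label{eq:I2}
\|I^2_i\|_2\leq C_JM_im^{k-\gamma'J/2}\sqrt{Q_i}
\int_{\R^k}|\xi|_1^Je^{-\delta\rho|\xi|_1/4}\dd\xi
\leq C_Jm^{C-\gamma'J/2}\sqrt{Q_i}.
\end{equation}

\emph{The remainder.} For $|\xi|_1\leq\Omega_i$ we have $|\alpha|\leq CLu$ and,
by \eqref{eq:key}, $q\leq CL$. As $D\sim Lu^{3/2}$ and $u\to\infty$, the last
bound of lemma \ref{lem:exp} is at most $n^{-2}$. Thus
\begin{equation}\label{eq:I3}
\|I^3_i\|_2\leq m^Cn^{-2}.
\end{equation}

\medskip\noindent\textbf{part 4}

Let $\nu$ be a multi-index with $|\nu|\leq p+1$. Cauchy's formula and
Minkowski's inequality transfer \eqref{eq:I0}--\eqref{eq:I3} to the derivatives
$\partial^\nu$ at points of $O$. The norms are multiplied by at most
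$C(LB_i)^{p+1}$ in \eqref{eq:I0}, and by at most $CB_i^{p+1}$ in the other
three bounds.

Given $\mathcal G$, the derivatives of $I^1_i$ and $I^2_i$ are centered and
independent across curves. Using \eqref{eq:sums}, we obtain, for all $w\in O$,
\begin{multline*}
\|\partial^\nu(\widetilde\lambda_n-\widehat\lambda_n)(w)\|_2
\leq m^Ce^{-\sqrt L}n^{-\beta}
+\frac{C_J}{\sqrt{nm}}\Bigl(\frac1n\sum_{i=1}^nM_i^2B_i^{2J+2p+2}\Bigr)^{1/2}\\
+C_Jm^{C-\gamma'J/2}n^{-\beta}+m^Cn^{-2}.
\end{multline*}
Choose $J$ such that $\gamma'J/2>C$. The empirical average is $O_P(1)$ and
$\log m\leq L^{1/3}$, so the right side is $o_P(n^{-\beta})$.

Finally, Sobolev's inequality on each ball of $O$ gives, for any smooth random
function $h$,
\begin{equation}\label{eq:sob}
E\sup_O|h|^2\leq C\max_{|\nu|\leq p}\ \sup_{w\in O}E|\partial^\nu h(w)|^2 .
\end{equation}
Apply it, conditionally on $\mathcal G$, to
$\widetilde\lambda_n-\widehat\lambda_n$ and to its first derivatives. Markov's
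inequality completes the proof.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:upper}]
By continuity of $\varphi(\cdot)$, \eqref{eq:suff} holds for a small closed
ball $W'\subset W$ centered at $w^*$, or at its limit if the law varies.

On a real neighborhood of $W$, Cauchy's estimates give
\[
|\partial^\nu_w\ell(T^i,w_0,\theta(w,G^i))|\leq C_\nu M_iB_i^{|\nu|}.
\]
So $\lambda$ has bounded derivatives of each order. By \eqref{eq:sob}, used
with balls that cover $W$, $\widehat\lambda_n-\lambda$ and its first two
derivatives are $O_P(n^{-1/2})$ uniformly on $W$. Since
$\nabla^2\lambda(w^*)\geq2c_0\mathrm{Id}$, we can shrink $W'$ so that
$\nabla^2\widehat\lambda_n\geq c_0\mathrm{Id}$ on $W'$ with probability tending
to one.

Inequality \eqref{eq:sob} also gives
$E[\sup_W|m^{-1}\sum_jV^i_j-\theta_i|^2\mid G^i,T^i]\leq CB_i^2/m$. As
$\ell(T^i,w_0,\cdot)$ is $CM_i$-Lipschitz on $\R^k$, we get
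$\sup_W|\lambda_n^m-\lambda|=O_P(m^{-1/2})$. By $H_d$,
$|w_n^m-w^*|=O_P(m^{-1/4})$. Hence, with probability tending to one, the ball
that defines $\widetilde w_n$ lies in $W'$ and contains the ball of center
$w^*$ and radius $1/(2\log m)$.

By theorem \ref{thm:upper} and $H_d$, $\widetilde w_n$ and $\widehat w_n$ are
both within $O_P(n^{-\beta/2})$ of $w^*$. With probability tending to one they
are therefore interior minimizers, and
$\nabla\widetilde\lambda_n(\widetilde w_n)=\nabla\widehat\lambda_n(\widehat w_n)=0$.
Strong convexity of $\widehat\lambda_n$ on $W'$ then gives
\[
c_0|\widetilde w_n-\widehat w_n|\leq|\nabla\widehat\lambda_n(\widetilde w_n)|=o_P(n^{-\beta}),
\qquad
c_0|\widehat w_n-w^*|\leq|\nabla\widehat\lambda_n(w^*)|=O_P(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
We add to $P$ a small fraction of large curves, whose targets carry an
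oscillating signal. The four parts are as follows:
\begin{enumerate}
\item the measurements say very little about the signal;
\item a $\tanh$ neuron is nevertheless correlated with it;
\item the construction can be carried out with continuous curves;
\item the signal moves the optimal parameter but cannot be detected.
\end{enumerate}
Let $\zeta=\cos\Phi$, with $\Phi$ uniform on $[0,\pi]$. The Chebyshev
polynomials $\Ch_j(\zeta)=\cos j\Phi$ are orthogonal for its law. For an
observation $\mathcal O$, put
$\mathcal I_j(\mathcal O)=E[E(\Ch_j(\zeta)\mid\mathcal O)^2]$.

\medskip\noindent\textbf{part 1}

\begin{lem}\label{lem:info}
Let $f:Z\to[-1,1]$ be measurable and $\omega=\int f^2\dd\mu$. Let
$X_1,\ldots,X_m$ be i.i.d.\ with law $\mu$ and independent of $\zeta$. Given
these variables and $\zeta$, let $e_1,\ldots,e_m$ be independent signs with
means $\zeta f(X_h)$. Then, for $j\geq1$,
\[
\mathcal I_j\bigl((X_h,e_h)_{h\leq m}\bigr)\leq E\exp\Bigl(-\frac{j^2}{B+1/2}\Bigr),
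\qquad B\sim\mathrm{Binomial}(m,\omega).
\]
\end{lem}
\begin{proof}
First take $f\equiv1$. Let $S$ count the positive signs and let
$\zeta'=(1+\zeta)/2$, which has law $\mathrm{Beta}(1/2,1/2)$. The operator
$g\mapsto E[E(g(\zeta)\mid S)\mid\zeta]$ is self-adjoint. We have
\[
E(\zeta'^d\mid S)=\prod_{h=1}^d\frac{S+h-1/2}{m+h},\qquad
E\Bigl[\prod_{h=1}^d(S+1-h)\Bigm|\zeta\Bigr]=\zeta'^d\prod_{h=1}^d(m+1-h).
\]
So the operator preserves the polynomials of degree at most $d$, for each $d$.
It follows that $\Ch_j$ is an eigenfunction. Comparing leading coefficients,
the eigenvalue is $\prod_{h=1}^j(m+1-h)/(m+h)$. It vanishes if $j>m$.
Otherwise its $h$-th factor is $(1-x_h)/(1+x_h)\leq e^{-2x_h}$, with
$x_h=(h-1/2)/(m+1/2)$, so it is at most $\exp(-j^2/(m+1/2))$. As
$\mathcal I_j$ is half this eigenvalue, the case $f\equiv1$ is proved.

In general, condition on the $X_h$ and put $f_h=f(X_h)$. Represent $e_h$ as a
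sign $e'_h$ with conditional mean $\zeta$, multiplied by an independent sign
with mean $f_h$. Let $\bar e_h$ equal $e'_h$ with probability $f_h^2$ and $0$
otherwise, independently of the rest. We replace the $e_h$ by the $\bar e_h$
one at a time.

Given the other $m-1$ observations, let $a$ be the mean of $e'_h$ and $b$ its
covariance with $\Ch_j(\zeta)$. If $|a|=1$, neither $e_h$ nor $\bar e_h$ is
informative. Otherwise, the conditional variance of the posterior mean of
$\Ch_j(\zeta)$ is $f_h^2b^2/(1-f_h^2a^2)$ when we observe $e_h$, and
$f_h^2b^2/(1-a^2)$ when we observe $\bar e_h$. No replacement therefore
decreases $\mathcal I_j$.

At the end we see the $e'_h$ on a random set of indices, independent of $\zeta$
and of these signs. After averaging over the $X_h$, its size has the law of
$B$. The first case gives the result.
\end{proof}

\noindent\textbf{part 2}

\begin{lem}\label{lem:signal}
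For odd $j$ and $A>0$,
$\ |E[\Ch_j(\zeta)\tanh(A\zeta)]|\geq2e^{-\pi j/(2A)}/(A+2)$.
\end{lem}
\begin{proof}
For $z\notin[-1,1]$, the Fourier series of the Poisson kernel gives
\[
E\frac{\Ch_j(\zeta)}{z-\zeta}=\frac{(z-\sqrt{z^2-1})^j}{\sqrt{z^2-1}},
\]
where the root is chosen so that $|z-\sqrt{z^2-1}|<1$. Take $z=\ii y/A$ with
$y>0$, and take real parts. For odd $j$ we find
\[
E\Bigl[\Ch_j(\zeta)\frac{2A\zeta}{A^2\zeta^2+y^2}\Bigr]
=(-1)^{(j-1)/2}\,\frac{2e^{-j\operatorname{arsinh}(y/A)}}{\sqrt{A^2+y^2}}.
\]
Now $\tanh x=\sum_{h\geq0}2x/(x^2+y_h^2)$ with $y_h=\pi(h+1/2)$, uniformly on
$[-A,A]$. All the terms contribute with the same sign. Keep the term $h=0$ and
use $\operatorname{arsinh}x\leq x$.
\end{proof}

\noindent\textbf{part 3}

The hypothesis on $m$ forces $\varphi=\varphi(w^*)>0$. Choose $l$ such that
$F_*=F_l(w_l^*,\cdot)$ has $L^2(\mu)$ norm $\varphi$. Put
$f=F_*/\sup|F_*|$ and $\omega=\int f^2\dd\mu$, so that
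$\int F_*f\dd\mu=\varphi\sqrt\omega$. Fix a continuous $g_0$ with
$b_l^*+\int F_*g_0\dd\mu=0$.

Additional points can be ignored by an estimator. By increasing $m$, we may thus
assume that, for some $s\in(0,\beta)$ and $\epsilon\in(0,1)$,
\[
m\sim(1-\epsilon)\frac{4\varphi^2}{\pi^2}\,
\frac{s^{2\gamma}(\beta-s)^2}{1-s}\,LR(L)^2 .
\]
Set
\[
\tau=n^{-s},\qquad R_n=R(sL)-\|g_0\|\sim s^\gamma R(L),\qquad
A=R_n\varphi\sqrt\omega .
\]
Let $j$ be the smallest positive odd integer with
$j^2\geq(1+\epsilon)(1-s)\omega mL$. Then
\begin{equation}\label{eq:freq}
\frac{\pi j}{2A}\sim\sqrt{1-\epsilon^2}\,(\beta-s)L .
\end{equation}
As $m/L\to\infty$, Hoeffding's inequality gives
$P(B+1/2>(1+\epsilon/2)\omega m)=o(1/n)$. The bound of lemma \ref{lem:info} is
therefore $o(n^{s-1})$.

Fix $n$ and let $\eta>0$. The measure $\mu$ is inner regular and has no atoms,
so there are finitely many disjoint compact sets $Z_b$ such that
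\[
\mu(Z_b)\leq\eta,\qquad\mu\Bigl(\bigcup_bZ_b\Bigr)\geq1-\eta,\qquad
\sup_{Z_b}f-\inf_{Z_b}f\leq\eta .
\]
Choose points $x_b\in Z_b$, and continuous functions $\phi_b:Z\to[0,1]$ with
disjoint supports and with $\phi_b=1$ on $Z_b$. Given $\zeta$, draw independent
signs $\varepsilon_b$ with means $\zeta f(x_b)$, and let
\[
\Gamma=\sum_b\varepsilon_b\phi_b,\qquad G=g_0+R_n\Gamma .
\]
The curve $G$ is continuous and $\|G\|\leq R(sL)$.

Except with probability at most $(m+m^2)\eta$, the points $X_1,\ldots,X_m$ fall
into distinct sets $Z_b$. The values $\Gamma(X_h)$ are then conditionally
independent signs, with means within $\eta$ of $\zeta f(X_h)$. As $\eta\to0$,
the law of $(\zeta,(X_h,\Gamma(X_h))_h)$ thus converges in total variation to
the law in lemma \ref{lem:info}. The quantity $\mathcal I_j$ is continuous for
this convergence, because
\[
\mathcal I_j(\mathcal O)=\sup_{|g|\leq1}E[2\Ch_j(\zeta)g(\mathcal O)-g(\mathcal O)^2].
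\]
Adding independent errors cannot increase $\mathcal I_j$, by Jensen's
inequality.

Given $\zeta$, the integral $\int F_*\Gamma\dd\mu$ has mean
$\zeta\varphi\sqrt\omega+O(\eta)$ and variance $O(\eta)$. So
$b_l^*+\int F_*G\dd\mu\to A\zeta$ in probability as $\eta\to0$.

Let $\mathcal O=(X_h,G(X_h)+\Err_h)_{h\leq m}$. By lemmas \ref{lem:info} and
\ref{lem:signal}, we can choose $\eta=\eta_n$ so small that
\begin{equation}\label{eq:two}
n\tau\,\mathcal I_j(\mathcal O)\to0,\qquad
\Bigl|E\Bigl[\Ch_j(\zeta)\tanh\Bigl(b_l^*+\int F_*G\dd\mu\Bigr)\Bigr]\Bigr|
\geq\frac{e^{-\pi j/(2A)}}{A+2}.
\end{equation}

\medskip\noindent\textbf{part 4}

Let $t_0=1+2\sup|H|$. For $\iota\in\{0,1\}$, attach to $G$ a target
$T\in\{-t_0,t_0\}$ with
\[
E(T\mid G,\zeta)=H(w^*,G)+\iota\,\frac{t_0}2\,\Ch_j(\zeta).
\]
Let $\bar P^\iota$ be the law of $(G,T)$, and let
$P^\iota_n=(1-\tau)P+\tau\bar P^\iota$. These laws converge to $P$ in total
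variation. The added targets are bounded. The added curves have mass
$\tau\leq e^{-x}$ when $x\leq sL$, and norm at most $R(x)$ when $x>sL$. So
$H_c$ holds with $K+1$ in place of $K$.

We show that the two laws cannot be told apart, even if the mixture component
of each curve is revealed. On the added component, $\mathcal O$ has the same
law for both values of $\iota$. Given $\mathcal O$, the sign $T/t_0$ has a mean
$a\in[-1/2,1/2]$ if $\iota=0$, and the mean
$a+E(\Ch_j(\zeta)\mid\mathcal O)/2$ if $\iota=1$. The chi-square divergence for
one curve is thus
\[
\tau\,E\frac{E(\Ch_j(\zeta)\mid\mathcal O)^2}{4(1-a^2)}
\leq\frac{\tau\,\mathcal I_j(\mathcal O)}3 .
\]
For $n$ curves it is at most $(1+\tau\mathcal I_j(\mathcal O)/3)^n-1$, which
tends to $0$ by \eqref{eq:two}. The total variation distance between the two
laws of the data therefore tends to $0$.

Let $\lambda^\iota$ be the theoretical error under $P^\iota_n$. Since
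$\tau R(L)^2\to0$, $\lambda^\iota$ and its first two derivatives converge
uniformly on $W$ to those of $\lambda$. Any minimizer $w_n^{*\iota}$ thus tends
to $w^*$. For large $n$, $\nabla^2\lambda^\iota\geq c_0\mathrm{Id}$ on a fixed
ball around $w^*$. Outside this ball,
$\lambda^\iota(w)-\min\lambda^\iota\geq c_0|w-w^*|^2-o(1)$. These two facts
give $H_d$ with $c_0/2$.

Under $\bar P^0$ the regression function is $H(w^*,\cdot)$, so
$w_n^{*0}=w^*$ and $\nabla\lambda^0(w^*)=0$. Moreover,
\[
\lambda^1(w)-\lambda^0(w)=-\tau t_0\,E[\Ch_j(\zeta)H(w,G)].
\]
Differentiate with respect to $a_l$ at $w^*$. As $A=n^{o(1)}$, \eqref{eq:freq}
and \eqref{eq:two} give
\[
|\nabla\lambda^1(w^*)|\geq n^{-s-\sqrt{1-\epsilon^2}\,(\beta-s)-o(1)}.
\]
The gradient of $\lambda^1$ vanishes at $w_n^{*1}$, and its Hessian is bounded
uniformly in $n$. With $\delta=(1-\sqrt{1-\epsilon^2})(\beta-s)/2>0$, it
follows that $|w_n^{*1}-w_n^{*0}|\geq2n^{-\beta+\delta}$ for large $n$.

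The two events $\{|\check w_n-w_n^{*\iota}|<n^{-\beta+\delta}\}$ are then
disjoint. The two laws of the data are at total variation distance $o(1)$, so
the probabilities of these events, each taken under its own law, add up to at
most $1+o(1)$. This proves the theorem.
\end{proof}

\end{document}
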